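# Distributed Edit Functions for Opacity Enforcement: A Classification of Event-Sharing Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when current-state opacity of a modular discrete event system can be enforced by local edit functions that do not communicate. Each function sees the events of one component and makes at most $k$ consecutive erasures. The edited outputs must be privately safe and must agree on shared events. Unobservable events are local, and insertions may have any length.

We determine the complexity of this problem for every architecture, that is, every family of sets of components allowed to share an event. If any two of these sets are nested or disjoint, with nesting depth $d$, a compositional algorithm finds finite-state edit functions whenever a solution exists. With $k$ given in unary, the problem is then $(d+1)$-EXPTIME-complete, and hardness holds for $k=0$. For every other architecture and every fixed $k$, the problem is undecidable. It is $\Sigma^1_1$-complete if some set contains two overlapping, incomparable sets, and $\Pi^0_1$-complete otherwise.

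## I. INTRODUCTION

A system is opaque if an intruder who knows its model and watches its output can never be certain that a secret holds [1]. For discrete event systems, a basic version is current-state opacity [2]. Its verification for modular systems is studied in [4], and [3] gives a recent overview of the field.

A system that is not opaque can sometimes be protected by changing its output. Insertion functions add fictitious events [5], and edit functions may also erase genuine ones [6]. The admissible edit functions of a system are collected in a finite game, the All Edit Structure (AES) [7].

Mohajerani, Ji and Lafortune [8] carried this method over to modular systems. They abstract each component, build a three-player observer for it, and combine the results by modular supervisory control. The outcome is stored in modular form, but its execution is coordinated: each edit decision requires choosing a transition common to the modules.

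We ask whether this run-time coordination can be removed. Suppose that each component has its own edit function, which sees only that component's events. The functions cannot be chosen independently. If one component reports a shared event and its partner does not, the intruder detects the manipulation. They must therefore tell matching lies without exchanging messages.

We classify this problem for all architectures, under private safety and a bound on the consecutive erasures of each local function. It is decidable exactly for *laminar* architectures, in which any two sharing sets are nested or disjoint. For these we give a sound and complete compositional algorithm, and matching lower bounds for insertion functions. All other architectures fall into two degrees of undecidability, both of which occur with three components.

The closest work on opacity is that of Wu, Dai and Lin [9]. They combine several insertion functions, with bounded insertions, against cooperating intruders, and coordinate them through a centralized product. Wintenberg et al. [10], [11] use distributed reactive synthesis to design obfuscators together with decoders or controllers. To our knowledge, decidability for non-communicating edit functions that must agree on shared events has not been studied.

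Several of our techniques come from distributed synthesis. It is known that hierarchical information gives decidability at non-elementary cost, while incomparable information generally gives undecidability [12]–[15]. Related results concern local specifications [16], processes that exchange their histories on shared actions [17], and decentralized observation [18], [19]. We borrow two ideas from [12]–[14]: eliminating one level of information at a time, and testing two agents on inputs that differ by one.

Our boundary differs from the information-fork criterion of [15], since laminar architectures allow any number of components with incomparable observations. The degree of undecidability also differs. For finite distributed games, Janin [20] obtained $\Pi^0_1$-completeness for safety and $\Sigma^1_1$-completeness for general $\omega$-regular conditions. Here a safety requirement already reaches $\Sigma^1_1$, because an inserted string can carry an arbitrary integer.

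Section II defines the problem. Section III states the classification and outlines the algorithm, whose correctness is proved in Section IV. Section V gives the lower bounds for laminar architectures, and Section VI treats the remaining ones. Section VII concludes.

## II. SYSTEM MODEL AND BACKGROUND

### A. Automata, Composition and Architectures

A modular system consists of finite, possibly nondeterministic automata $G_1,\dots,G_n$ with observable alphabets $\Sigma_i$. They synchronize on common observable events. As in [8], the unobservable event $\tau$ is never synchronized, and deterministic automata have no $\tau$ transitions.

Let $\Sigma=\bigcup_i\Sigma_i$, let $P_i$ be the projection onto $\Sigma_i$, and let $L_i=\mathcal L(G_i)$ be the observable language of $G_i$. The language of the system is $L=\bigcap_iP_i^{-1}(L_i)$. An overline denotes prefix closure.

The *domain* of an event is $\mathrm{dom}(\sigma)=\{i\mid\sigma\in\Sigma_i\}$.

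**Definition 1 (Architecture).** An architecture is a family $\mathcal A$ of nonempty subsets of $\{1,\dots,n\}$ that contains all singletons. A system *conforms* to $\mathcal A$ if the domain of every event belongs to $\mathcal A$. Two members of $\mathcal A$ *cross* if they intersect and neither contains the other. The architecture is *laminar* if no two members cross. Its *depth* is the largest $d$ for which it contains a chain $E_0\subsetneq\dots\subsetneq E_d$.

A laminar architecture is a forest under inclusion. Its roots are the maximal members and its leaves are the singletons. For $E\in\mathcal A$, let $\Sigma_E=\bigcap_{i\in E}\Sigma_i$, and let $P_E$ be the projection onto $\Sigma_E$.

Put $\exp_0(m)=m$ and $\exp_{h+1}(m)=2^{\exp_h(m)}$. The class $h$-EXPTIME consists of the problems decidable in time $\exp_h(\mathrm{poly})$. The class $\Pi^0_1$ consists of the complements of recursively enumerable sets. A $\Sigma^1_1$ problem asks whether some function satisfies an arithmetical condition. No $\Sigma^1_1$-complete problem is arithmetical.

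### B. Opacity and Edit Functions

Each component has secret states, and a global state is secret if one of its coordinates is. The *desired observer* $det_d(G_i)$ is the observer of $G_i$ with all estimates consisting only of secret states removed. Let $S_i=\mathcal L(det_d(G_i))$. We assume $\epsilon\in S_i$, since otherwise nothing can be enforced. By [8, Lemma 2], the safe language of the system is $\bigcap_iP_i^{-1}(S_i)$.

An *edit function* on a nonempty prefix-closed language $M\subseteq\Gamma^*$ is a map $f:M\to\Gamma^*$ of the form
$$f(\epsilon)=\epsilon,\qquad f(s\sigma)=f(s)f(s,\sigma).$$
The string $f(s,\sigma)$ is the *response* to $\sigma$. It keeps $\sigma$ if it ends with $\sigma$, and erases $\sigma$ otherwise.

**Definition 2 (Edit Constraint).** A counter starts at $0$. A response that keeps its event sets the counter to $0$, any other nonempty response sets it to $1$, and an empty response increments it. The constraint $\Phi_k$ requires that the counter never exceed $k$.

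This is the constraint of [8], where insertions reset the count of consecutive erasures. The functions satisfying $\Phi_0$ are the *insertion functions*. Under $\Phi_k$, any $k+1$ consecutive responses include a nonempty one.

### C. Distributed Edit Functions

**Definition 3 (Distributed Solution).** Let $f_i:P_i(L)\to\Sigma_i^*$ be edit functions. The tuple $(f_1,\dots,f_n)$ is *consistent* if for every $s\in L$ there is $t\in\Sigma^*$ such that
$$P_i(t)=f_i(P_i(s))\quad\text{for all }i.$$
The function $f_i$ is *valid* if it takes values in $S_i$ and satisfies $\Phi_k$. A *solution* is a consistent tuple of valid functions.

Thus the local outputs can always be explained by one safe string of the system, which is private safety in the sense of [8]. The constraint is imposed on each $f_i$, because no component holds a global counter.

For a fixed architecture, the problem $\mathrm{DE}(\mathcal A)$ takes a conforming system and a number $k$ in unary, and asks whether a solution exists.

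Consistency can be checked one response at a time.

**Lemma 1.** A tuple is consistent if and only if, for every $s\sigma\in L$, there is a string $w$ whose events have domains contained in $\mathrm{dom}(\sigma)$ and which satisfies $P_i(w)=f_i(P_i(s),\sigma)$ for all $i\in\mathrm{dom}(\sigma)$.

*Proof:* Concatenating such strings gives consistency. Conversely, let $t$ and $t'$ witness consistency for $s$ and $s\sigma$. For each event $a$, delete from $t'$ as many initial occurrences of $a$ as there are in $t$, and call the result $w$. Since $P_i(t)$ is a prefix of $P_i(t')$, the deletion removes exactly this prefix from $P_i(t')$. So $P_i(w)$ is the response of $f_i$ if $i\in\mathrm{dom}(\sigma)$, and is empty otherwise. ∎

**Example 1.** Let $G_1$ be the tree-shaped deterministic automaton with language $\overline{\{\beta\alpha,\gamma\alpha,\gamma\delta\alpha\}}$, whose only secret state is reached by $\gamma\alpha$. Let $G_2$ have one non-secret state with self-loops on $\Sigma_2=\{\alpha,\delta\}$. Take $k=0$.

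A monolithic function enforces opacity by changing $\gamma\alpha$ to $\gamma\delta\alpha$. However, validity forces $f_1(\beta\alpha)=\beta\alpha$ and $f_1(\gamma\alpha)=\gamma\delta\alpha$. Then $f_2(\alpha)$ would have to equal both $\alpha$ and $\delta\alpha$, so there is no distributed solution.

If $\beta\delta\alpha$ is added to $G_1$ as a safe string, a solution exists: both functions insert $\delta$ before $\alpha$ unless $\delta$ has occurred. Every solution must now alter the harmless string $\beta\alpha$.

## III. CLASSIFICATION AND SYNTHESIS METHODOLOGY

The main result covers every architecture.

**Theorem 1.** Let $\mathcal A$ be an architecture.

1. If $\mathcal A$ is laminar of depth $d$, then $\mathrm{DE}(\mathcal A)$ is $(d+1)$-EXPTIME-complete. For deterministic components and $d\ge1$, it is $d$-EXPTIME-complete. Both lower bounds hold for $k=0$. Every solvable instance has a solution computed by finite transducers.
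2. If two members cross, but no member contains two crossing members, then $\mathrm{DE}(\mathcal A)$ is $\Pi^0_1$-complete.
3. If some member contains two crossing members, then $\mathrm{DE}(\mathcal A)$ is $\Sigma^1_1$-complete.

In cases 2 and 3, hardness holds for every fixed $k$ and for deterministic components. In all the lower bounds, every component but one has a single state.

Two components that share events fall under case 1 with $d=1$. So does any number of components whose shared events are common to all of them. With three components, the sharing sets $\{1,2\}$ and $\{1,3\}$ give case 2. Adding $\{1,2,3\}$ gives case 3.

For laminar architectures, Algorithm LE (Laminar Editing) proceeds as follows.

1. At each leaf $\{i\}$, build a finite structure $R_{\{i\}}$ that embeds the valid edit functions of $G_i$.
2. At each other node $E$, working upward, abstract the structure of every child by hiding the events outside $\Sigma_E$.
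3. Synchronize the abstracted structures to obtain $R_E$.
4. At each root, test by pruning whether its structure embeds an edit function.
5. If all tests succeed, refine the functions found at the roots down to the leaves.

The problem depends only on the languages $L_i$ and $S_i$. The abstractions of [8] preserve these languages, so they may be applied before step 1.

## IV. SYNCHRONIZATION AND HIDING OPERATIONS

Throughout this section, $\mathcal A$ is laminar. We first show that consistent tuples are hierarchies of edit functions, and then compute these hierarchies.

### A. Hierarchies of Edit Functions

A family of strings $u_E\in\Sigma_E^*$, indexed by $E\in\mathcal A$, is *coherent* if $P_E(u_C)=u_E$ whenever $C$ is a child of $E$.

**Lemma 2.** For every coherent family there is $t\in\Sigma^*$ with $P_E(t)=u_E$ for all $E$.

*Proof:* We construct, from the leaves upward, a string $t_E$ over $\bigcup_{i\in E}\Sigma_i$ with $P_F(t_E)=u_F$ for all members $F\subseteq E$. At a leaf, take $t_E=u_E$.

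Let $E$ have children $C_1,\dots,C_r$, and let $u_E=b_1\cdots b_m$. By coherence,
$$t_{C_l}=h_{l,0}\,b_1\,h_{l,1}\cdots b_m\,h_{l,m},$$
where no $h_{l,j}$ contains an event of $\Sigma_E$. By laminarity, the events in $h_{l,j}$ have domains contained in $C_l$. Obtain $t_E$ by placing $h_{1,j}\cdots h_{r,j}$ in the $j$-th gap of $u_E$. Finally, concatenate the strings obtained at the roots. ∎

Let $M_E=P_E(L)$. Define $L_{\{i\}}=L_i$ and $L_E=\bigcap_CP_E(L_C)$, where $C$ ranges over the children of $E$.

**Lemma 3.** If $C$ is a root, then $M_C=L_C$. If $C$ is a child of $E$, then $M_C=L_C\cap P_E^{-1}(M_E)$.

*Proof:* Call a coherent family *feasible* if its string at each leaf $\{i\}$ belongs to $L_i$. By Lemma 2, the feasible families are exactly the families $(P_F(s))_F$ with $s\in L$. By induction, $L_C$ consists of the top strings of feasible families on the subtree of $C$. This gives the inclusions from left to right.

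Conversely, let $u\in L_C$ and $s\in L$ satisfy $P_E(u)=P_E(s)$. If $C$ is a root, take $s=\epsilon$. In the family of $s$, replace the subtree of $C$ by a feasible family with top string $u$. The result is feasible, so $u\in M_C$. ∎

**Proposition 1.** A tuple $(f_i)$ is consistent if and only if there are edit functions $g_E:M_E\to\Sigma_E^*$ with $g_{\{i\}}=f_i$ and
$$P_E(g_C(u))=g_E(P_E(u))\tag{1}$$
for every child $C$ of $E$ and every $u\in M_C$.

*Proof:* $(\Leftarrow)$ For $s\in L$, the family $(g_E(P_E(s)))_E$ is coherent. Apply Lemma 2.

$(\Rightarrow)$ By consistency, the string $\gamma_E(s)=P_E(f_i(P_i(s)))$ is the same for all $i\in E$. We show that it depends only on $P_E(s)$. This is clear at a leaf.

Otherwise, let $s,s'\in L$ satisfy $P_E(s)=P_E(s')$. Choose a child $C$ of $E$, and components $i\in C$ and $j\in E\setminus C$. In the family of $s'$, replace the subtree of $C$ by that of $s$. Lemma 2 gives $s''\in L$ with $P_i(s'')=P_i(s)$ and $P_j(s'')=P_j(s')$. Hence $\gamma_E(s)=\gamma_E(s'')=\gamma_E(s')$.

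Put $g_E(P_E(s))=\gamma_E(s)$. Every prefix of $P_E(s)$ is the projection of a prefix of $s$, so $g_E$ is an edit function. Equation (1) holds by construction. ∎

Proposition 1 says that the edits to the events common to a group depend only on what all members of the group have observed.

### B. Response Structures

We use a nondeterministic variant of the three-player observer of [7], with the system's own state kept separately.

**Definition 4 (Response Structure).** A response structure $R$ over $\Gamma$ has finite state sets $Y$ and $Z$, initial states $Y^0\subseteq Y$, an input map $\iota:Y\times\Gamma\to Z$, output transitions ${\to}\subseteq Z\times\Gamma\times Z$, and stopping transitions ${\rightsquigarrow}\subseteq Z\times Y$.

Write $y\overset{\sigma/w}{\Longrightarrow}y'$ if $\iota(y,\sigma)\xrightarrow{w}z\rightsquigarrow y'$ for some $z$. An edit function $g$ on $M$ is *embedded* in $R$ if there is a labeling $\lambda:M\to Y$ with $\lambda(\epsilon)\in Y^0$ and
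$$\lambda(s)\overset{\sigma/g(s,\sigma)}{\Longrightarrow}\lambda(s\sigma)\quad\text{for all }s\sigma\in M.$$

The leaf structure $R_{\{i\}}$ has $Y$ states $(q,c)$ with $0\le c\le k$, and $Z$ states $(q,c,\sigma)$ with $0\le c\le k+1$. Here $q$ is a state of $det_d(G_i)$. The initial state is $(q^0,0)$, and the moves are:

- $\iota((q,c),\sigma)=(q,c+1,\sigma)$;
- $(q,c,\sigma)\xrightarrow{b}(q',c',\sigma)$ if $q\xrightarrow{b}q'$ in $det_d(G_i)$, where $c'=0$ if $b=\sigma$ and $c'=1$ otherwise;
- $(q,c,\sigma)\rightsquigarrow(q,c)$ if $c\le k$.

This structure tracks the intruder's estimate and the erasure counter, so it embeds exactly the valid functions.

The *synchronization* of structures over one alphabet is their direct product, with all moves taken jointly. It embeds a function if and only if every factor does.

For abstraction, let $H$ be a deterministic automaton over $\Gamma$ with states $X$ and initial state $x^0$. Write $xs$ for the state reached from $x$ by $s$. Let $\Gamma'\subseteq\Gamma$, let $P$ be the projection onto $\Gamma'$, and let $\Upsilon=\Gamma\setminus\Gamma'$.

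**Definition 5 (Hiding).** A set $K\subseteq X\times Y$ is *closed* if, whenever $(x,y)\in K$, $\sigma\in\Upsilon$ and $x\sigma$ is defined, there are $h\in\Upsilon^*$ and $y'$ with $y\overset{\sigma/h}{\Longrightarrow}y'$ and $(x\sigma,y')\in K$. It is *initial* if it meets $\{x^0\}\times Y^0$.

The structure $\mathrm{hide}(R,H,\Gamma')$ over $\Gamma'$ has the closed sets as $Y$ states, the initial closed sets as initial states, and all subsets of $X\times Z$ as $Z$ states. Its moves are:

- $\iota(K,\sigma)=\{(x\sigma,\iota(y,\sigma))\mid(x,y)\in K,\ x\sigma\text{ is defined}\}$;
- $U\xrightarrow{b}U'$ if each $(x,z)\in U$ has a path $z\xrightarrow{hb}z'$ with $h\in\Upsilon^*$ and $(x,z')\in U'$;
- $U\rightsquigarrow K$ if each $(x,z)\in U$ has a path $z\xrightarrow{h}z'\rightsquigarrow y$ with $h\in\Upsilon^*$ and $(x,y)\in K$.

**Proposition 2.** Let $g'$ be an edit function on $M'\subseteq\Gamma'^*$, and let $M=\mathcal L(H)\cap P^{-1}(M')$. Then $g'$ is embedded in $\mathrm{hide}(R,H,\Gamma')$ if and only if some edit function $g$ on $M$ is embedded in $R$ and satisfies $P(g(s))=g'(P(s))$ for all $s\in M$.

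*Proof:* $(\Rightarrow)$ Let $\lambda'$ embed $g'$. We define $g$ and $\lambda$ by induction, maintaining
$$(x^0s,\lambda(s))\in\lambda'(P(s)).$$
The initial set $\lambda'(\epsilon)$ supplies $\lambda(\epsilon)$. Let $s\sigma\in M$. If $\sigma\in\Upsilon$, closedness supplies a response in $\Upsilon^*$ and a suitable next label.

If $\sigma\in\Gamma'$, write $g'(P(s),\sigma)=b_1\cdots b_m$ and take a path
$$\iota(\lambda'(P(s)),\sigma)=U_0\xrightarrow{b_1}\cdots\xrightarrow{b_m}U_m\rightsquigarrow\lambda'(P(s)\sigma).\tag{2}$$
The set $U_0$ contains $(x^0s\sigma,\iota(\lambda(s),\sigma))$. Following this pair along (2) gives a response that projects to $b_1\cdots b_m$, and a label that maintains the invariant.

$(\Leftarrow)$ Let $\lambda$ embed $g$, and put
$$\lambda'(u)=\{(x^0s,\lambda(s))\mid s\in M,\ P(s)=u\}.$$
The responses of $g$ to events of $\Upsilon$ project to $\epsilon$, so these sets are closed. The set $\lambda'(\epsilon)$ is initial.

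Let $u\sigma\in M'$ and $g'(u,\sigma)=b_1\cdots b_m$. For each $s\sigma\in M$ with $P(s)=u$, fix a path witnessing the response $g(s,\sigma)$. Its label is $h_1b_1\cdots h_mb_mh_{m+1}$ with all $h_l\in\Upsilon^*$. Let $U_l$ collect the pairs $(x^0s\sigma,z)$, where $z$ is the state on that path after $h_1b_1\cdots h_lb_l$. These sets form a path (2). ∎

Hiding therefore keeps exactly those edit functions on the shared events that can be refined to the hidden events. In Algorithm LE, let $H_C$ be a deterministic automaton for $L_C$. Then $R_E$ is the synchronization of the structures $\mathrm{hide}(R_C,H_C,\Sigma_E)$ over the children $C$ of $E$.

**Theorem 2.** For a laminar architecture of depth $d$, Algorithm LE decides whether a solution exists and, if so, returns one computed by finite transducers. It runs in time $\exp_d(\mathrm{poly}(N))$, where $N$ is the total size of the input and the component observers.

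*Proof:* By Lemma 3 and Proposition 2, induction from the leaves gives the following statement. A function on $M_E$ is embedded in $R_E$ if and only if it is the top member of a family $(g_F)_{F\subseteq E}$ that satisfies (1) and is valid at the leaves. By Proposition 1, a solution exists if and only if, at each root $E$, some function on $M_E=L_E$ is embedded in $R_E$.

By Proposition 2 with $\Gamma'=\emptyset$, this holds if and only if there is an initial closed set when all events are hidden. Unions of closed sets are closed. The largest closed set is found by repeatedly deleting violating pairs, in time polynomial in the sizes of $R_E$ and $H_E$.

In the first half of the proof of Proposition 2, fix every choice as a function of the current pair, the event, and the labels and response of $g'$. Then $g_C$ needs to remember only one pair of states for $C$ and one for each ancestor. Component $i$ observes $\Sigma_E$ for every ancestor $E$ of $\{i\}$, so it can update all these pairs itself.

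The leaf structures have size polynomial in $N$. Each further level applies subset constructions and a product of at most $n$ factors, which costs one exponential. ∎

The number $N$ is at most exponential in the input size, and is polynomial for deterministic components. This proves the upper bounds and the finite-state claim in case 1 of Theorem 1.

## V. FROM ALTERNATING MACHINES TO LAMINAR ARCHITECTURES

This section shows that each exponential in Theorem 2 is necessary when $k=0$. The main difficulty is that the safe language constrains only the output, in which inserted events look genuine. The reductions must make it unprofitable to fabricate inputs.

### A. Layered Insertion Games

**Definition 6 (Layered Game).** A *$d$-game* is a pair $(I,O)$ of nonempty prefix-closed languages over an alphabet $\Gamma$ whose events have levels in $\{0,\dots,d\}$. Let $\pi_l$ erase the events of level less than $l$. An insertion function $g$ is *layered* if $\pi_l(g(s))$ depends only on $\pi_l(s)$, for every $l$. A layered insertion function on $I$ *wins* if $g(I)\subseteq O$. Two games are *equivalent* if both or neither can be won.

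**Lemma 4.** Every layered insertion function on $I$ extends to one on $\Gamma^*$.

*Proof:* The equation $g_l(\pi_l(s))=\pi_l(g(s))$ defines an insertion function $g_l$ on $\pi_l(I)$. Extend these functions in the order $l=d,\dots,0$. For $u\sigma\notin\pi_l(I)$, let $g_l(u,\sigma)$ be $\sigma$ if $\sigma$ has level $l$, and $g_{l+1}(\pi_{l+1}(u),\sigma)$ otherwise. Then $\pi_{l+1}\circ g_l=g_{l+1}\circ\pi_{l+1}$ everywhere, so $g_0$ is layered. ∎

**Lemma 5.** Let $\mathcal A$ have depth $d$. From automata for a $d$-game one can construct, in polynomial time, an instance of $\mathrm{DE}(\mathcal A)$ with $k=0$ that is solvable if and only if the game can be won. The construction preserves determinism.

*Proof:* After renumbering, take a chain $\{1\}=E_0\subsetneq\dots\subsetneq E_d$. Give events of level $l$ the domain $E_l$, and add events $p,q$ of level $d$. Let $G_1$ generate $\overline{pI\cup qpO}$, with the states of the automaton for $I$ secret. Then $S_1=\overline{qpO}$. Every other component has one non-secret state, with self-loops on its alphabet.

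A component in $E_l\setminus E_{l-1}$ has projection $\pi_l$. So solutions correspond to layered insertion functions $f_1:L_1\to S_1$.

If $g$ wins, put $f_1(ps)=qp\,g(s)$ and leave strings beginning with $q$ unchanged. Conversely, $f_1(p)$ is safe and ends with $p$, so it equals $qp$. The equation $f_1(ps)=qp\,g(s)$ then defines a winning $g$. ∎

We consider families $(I_x,O_x)$ of games over a fixed alphabet, indexed by binary strings $x$. A *recognizer* is a deterministic Turing machine with $x$ on a read-only tape. It receives events one at a time, and after each event it either rejects or asks for the next.

A family has *rank* $0$ if both languages have recognizers using space $O(\log|x|)$. It has rank $h\ge1$ if space $\exp_{h-1}(\mathrm{poly}(|x|))$ suffices. At rank $0$, deterministic automata for both languages can be built in polynomial time. We omit the index $x$ when it is clear.

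**Lemma 6.** For every problem in $h$-EXPTIME, $h\ge1$, there is a family of $0$-games of rank $h$ that can be won exactly on the positive instances.

*Proof:* By [21], the problem is decided by an alternating machine in space $\exp_{h-1}(\mathrm{poly}(|x|))$. We may assume that every branch has exactly $m$ rounds, with $m$ exponential in the space bound. Each round is a binary universal choice followed by a binary existential choice.

Let $I=\{0,1\}^{\le m}$. A string in $(\{\bar0,\bar1\}\{0,1\})^m$ describes a branch, with each barred letter giving the existential answer to the universal choice written after it. Let $O$ contain all proper prefixes of these strings, together with the full strings that describe accepting branches. This family has rank $h$.

Every input extends to one of length $m$, and no string of $O$ has more than $m$ unbarred letters. So a winning function inserts no unbarred letter, and inserts exactly one barred letter before each input. The winning functions are therefore the accepting strategies of the machine. ∎

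### B. Trading Space for Depth

The next lemma adapts the usual method of checking a computation by an intersection of automata [22].

**Lemma 7.** Every family of $d$-games of rank $h\ge1$ is equivalent to a family of $d$-games
$$\Big(\bigcap_jI_j,\ \bigcap_jO_j\Big),\qquad j\in\{0,1\}^{\ell},\quad\ell\ge1,$$
where $I_j$ and $O_j$ are nonempty and prefix-closed. The number $\ell$ is computable from $x$, and these languages are recognizable from $x$ and $j$, in space $O(\ell)$. This space is within the bound for rank $h-1$.

*Proof:* Modify each recognizer so that, before asking for an event, it stores in its finite control the set of events it would not reject. It finds this set by trying each event on a copy of its tape. It then reads only events in that set.

Convert both recognizers to single-tape machines with $2^\ell$ cells, initially holding $x$. We can take $\ell$ within the space bound for rank $h-1$. A *transcript* is a prefix of a sequence $c_0e_1c_1e_2\cdots$. Here the $c_r$ are successive configurations, and $e_r$ is the event read at step $r$, or a separator if none is read.

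All transcript letters outside $\Gamma$ are new events of level $0$. We use disjoint sets $\Lambda_I$ and $\Lambda_O$ of them for the two machines. Let $\hat I$ be the set of transcripts for $I$. Let $\hat O$ be the set of transcripts for $O$, with letters of $\Lambda_I$ allowed anywhere. The projections of these languages onto $\Gamma$ are $I$ and $O$.

The $j$-th checker verifies the block format, the initial configuration, and that each $e_r$ is permitted by the preceding control state. It also verifies the update of cell $j$, for which it remembers three cells. It uses space $O(\ell)$. By induction on the position, a string passes all checkers if and only if it is a transcript. The checkers for $\hat O$ ignore $\Lambda_I$.

It remains to prove equivalence. For either machine, let $\hat u$ be the shortest transcript that projects to $u$.

Suppose $g$ wins $(I,O)$. Keep all letters of $\Lambda_I$. On $\sigma\in\Gamma$, after an input that projects to $s$, respond with the string that extends $\widehat{g(s)}$ to $\widehat{g(s\sigma)}$. This response ends with $\sigma$, the output stays in $\hat O$, and the positive levels are unchanged. So this function wins $(\hat I,\hat O)$.

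Conversely, if $\hat g$ wins $(\hat I,\hat O)$, let $g(s)$ be the projection of $\hat g(\hat s)$ onto $\Gamma$. This is an insertion function with values in $O$. It is layered because $\pi_l(\hat s)=\pi_l(s)$ for $l\ge1$. ∎

A small automaton can run only one checker, so it also admits inputs that other checkers reject. We let the edit function escape such inputs by naming a checker that has rejected. A false claim is fatal, because the function does not know which checker is running.

**Proposition 3.** Every family of $d$-games of rank $h\ge1$ is equivalent to a family of $(d+1)$-games of rank $h-1$.

*Proof:* By Lemma 7, assume $I=\bigcap_jI_j$ and $O=\bigcap_jO_j$ over $\Gamma$. Raise the level of every event by one. Write $j$ as an *address* $\langle j\rangle$ using two new events of level $0$, and as a *claim* $[j]$ using two new events of level $1$. Define
$$I^+=\overline{\bigcup_j\langle j\rangle I_j},\qquad O^+=\overline{\bigcup_{j\ne j'}\langle j\rangle\,O_j\,[j']\,\Gamma^*}.$$
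These languages are recognizable in space $O(\ell)$.

$(\Rightarrow)$ Extend a winning $g$ to $\Gamma^*$ by Lemma 4. Let $g'$ act as $g$, with one change. At the first event that takes the input outside $I$, it places $[j']$ before the response of $g$, where $j'$ is the first index whose language $I_{j'}$ excludes the input.

Let $g^+$ copy the address and then apply $g'$. It is layered, since $g'$ ignores the address and claims have level $1$. On an input in $\langle j\rangle I_j$, any claim satisfies $j'\ne j$. Up to that claim, the output of $g$ lies in $O\subseteq O_j$. So $g^+$ wins.

$(\Leftarrow)$ Let $g^+$ win and let $s\in I$. Strings of $O^+$ have at most $\ell$ address letters, all at the front. Hence $g^+(\langle j\rangle s)=\langle j\rangle g(s)$ for every $j$, where $g(s)$ is independent of $j$ because $g^+$ is layered.

If $g(s)$ contained a claim letter, it would contain a complete claim $[j']$, since it ends with an event of $\Gamma$. This is impossible for $j=j'$. So $g(s)\in O_j$ for every $j$. The function $g$ is a layered insertion function, and it wins $(I,O)$. ∎

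Nondeterminism saves one more exponential without adding a level.

**Proposition 4.** For a family of $d$-games of rank $1$, nondeterministic automata for an equivalent $d$-game can be built from $x$ in polynomial time.

*Proof:* Lemma 7 gives polynomially many languages $I_j,O_j$ over an alphabet $\Gamma$, with deterministic automata of polynomial size. Let $I$ and $O$ be their intersections. Add events $t_j$ (test), $c_j$ (claim) and $r_j$ (refutation) of level $0$, and put
$$I^+=\overline{\bigcup_{j,l}I_l\,t_jr_l},\qquad O^+=\overline{\bigcup_{j,l}O_j\,t_jr_l\ \cup\bigcup_{j,\ l\ne m}\Gamma^*c_m\,t_jr_l}.$$
Both have nondeterministic automata of polynomial size.

$(\Rightarrow)$ Follow an extension of a winning $g$ to $\Gamma^*$. When $t_j$ follows $s\in I$, keep it. When it follows $s\notin I$, insert $c_m$ for some $m$ with $s\notin I_m$. In that case $r_m$ cannot follow. Keep the final event. This function wins $(I^+,O^+)$.

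$(\Leftarrow)$ Let $g^+$ win and let $s\in I$. The string $g^+(s)$ is empty or ends in $\Gamma$, so it lies in $\Gamma^*$. The string $g^+(st_j)$ contains no $c_m$, because the input can continue with $r_m$. Thus $g^+(st_j)\in O_jt_j$, and its prefix $g^+(s)$ lies in $O_j$. This holds for every $j$, so the restriction of $g^+$ wins $(I,O)$. ∎

**Theorem 3.** Let $\mathcal A$ have depth $d$. For $k=0$, the problem $\mathrm{DE}(\mathcal A)$ is $(d+1)$-EXPTIME-hard. If $d\ge1$, it is $d$-EXPTIME-hard for deterministic components.

*Proof:* For the second claim, apply Lemma 6 with $h=d$, then Proposition 3 exactly $d$ times, and then Lemma 5. For the first, start with $h=d+1$ and apply Proposition 4 before Lemma 5. ∎

This completes case 1 of Theorem 1.

## VI. FROM TILING PROBLEMS TO CROSSING ARCHITECTURES

### A. Bounding the Responses

The problem $\mathrm{DE}(\mathcal A)$ is always in $\Sigma^1_1$, since it asks for functions that satisfy a decidable condition at every $s\in L$. A better bound holds when long insertions can be shortened consistently.

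**Proposition 5.** Suppose that no member of $\mathcal A$ contains two crossing members. From an instance one can compute a finite set of strings such that, if the instance is solvable, some solution takes all its responses in this set. Consequently, $\mathrm{DE}(\mathcal A)\in\Pi^0_1$.

*Proof:* Fix $D\in\mathcal A$. The members contained in $D$ form a laminar architecture with root $D$. For such a member $E$, let
$$\Delta_E=\{\sigma\mid E\subseteq\mathrm{dom}(\sigma)\subseteq D\}.$$

We assign a *type* to each $w\in\Delta_E^*$. At a leaf $\{i\}$, it is the relation $\xrightarrow{w}$ on the $Z$ states of $R_{\{i\}}$. At another node, it lists, for each child $C$, the types of those strings of $\Delta_C^*$ that project to $w$. There are finitely many types. By induction, the strings of each type form a regular language for which an automaton can be computed.

Now define type-preserving maps $\kappa_E^D:\Delta_E^*\to\Delta_E^*$ from the root downward, using length-lexicographic order. Let $\kappa^D_D(w)$ be the first string with the type of $w$. For a child $C$ of $E$, let $\kappa_C^D(u)$ be the first string with the type of $u$ such that
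$$P_E(\kappa^D_C(u))=\kappa^D_E(P_E(u)).\tag{3}$$
Such a string exists because the right-hand side has the same type as $P_E(u)$. It is determined by the type of $u$ and that right-hand side. So every map has a finite, computable range.

Given a solution, replace each response $f_i(u,\sigma)$ by its image under $\kappa^{D}_{\{i\}}$, where $D=\mathrm{dom}(\sigma)$. This image is defined by Lemma 1. Types are preserved, so the new function is embedded in $R_{\{i\}}$ by the same labeling, and is valid.

If $w$ is the string given by Lemma 1, then $(\kappa_E^D(P_E(w)))_{E\subseteq D}$ is coherent by (3). Lemma 2, applied to the alphabets $\Delta_{\{i\}}$, merges this family into one string. By Lemma 1 the new tuple is consistent.

By König's lemma, a solution with responses in a fixed finite set exists if and only if, for every $m$, such responses can satisfy Definition 3 on all strings of $L$ of length at most $m$. This is decidable for each $m$. ∎

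### B. Encoding Tilings

A *tile system* is a nonempty finite set $\Theta$ with horizontal and vertical compatibility relations. A tiling assigns a tile $T(l,i)$ to column $l$ of row $i$, so that adjacent tiles are compatible. We use three known results.

- Existence of a tiling of $\mathbb N^2$ is $\Pi^0_1$-complete [23]. By compactness, it is equivalent to existence of a tiling of the plane.
- Existence of a tiling of $\mathbb N^2$ in which a given tile $\theta_*$ occurs infinitely often in column $0$ is $\Sigma^1_1$-complete [24].
- Existence of a doubly periodic tiling of the plane is undecidable [25].

**Theorem 4.** If two members of $\mathcal A$ cross, then $\mathrm{DE}(\mathcal A)$ is $\Pi^0_1$-hard for every fixed $k$, even for deterministic components.

*Proof:* Let $A$ and $B$ cross. After renumbering, $1\in A\cap B$, $2\in A\setminus B$ and $3\in B\setminus A$. The *$A$-events* have domain $A$ and are $a_1,a_2,a_3$ and $\theta^A$ for $\theta\in\Theta$. The *$B$-events* $b_1,b_2,b_3,\theta^B$ have domain $B$. Define two sets of headers,
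$$J_==(a_1b_1)^*a_2^+b_2^+,\qquad J_\uparrow=(a_1b_1)^*b_1b_2^+a_2^+.$$
Consider the strings
$$\theta_0^Aa_3\,\eta_0^Bb_3\ \cdots\ \theta_m^Aa_3\,\eta_m^Bb_3,\qquad m\ge0,$$
in which each $\theta_{l+1}$ may stand to the right of $\theta_l$. Let $W_=$ contain those with $\eta_l=\theta_l$ for all $l$. Let $W_\uparrow$ contain those in which each $\eta_l$ may stand above $\theta_l$. Put
$$I=\overline{(J_=\cup J_\uparrow)(a_3b_3)^*},\qquad O=\overline{J_=W_=\cup J_\uparrow W_\uparrow}.$$

Let $G_1$ be a deterministic automaton for $I\cup O$ in which exactly the strings outside $O$ reach secret states. Every other component has one non-secret state with self-loops on its alphabet. Then $L=I\cup O$ and $S_1=O$.

*From a tiling to a solution.* Let $T$ tile $\mathbb N^2$. The members of $A$ keep every event. If their input contains no event $\theta^A$, they insert $T(l,i)^A$ before the $(l+1)$-th $a_3$, where $i$ is the number of events $a_1$ received. The members of $B$ do the same with $B$-events.

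The tuple is consistent by Lemma 1. It leaves $O$ unchanged and maps $I$ into $O$. It makes no erasures, so it is a solution for every $k$.

*From a solution to a tiling.* Take a solution for any $k$. Component 1 sees all events, so $P_i(f_1(s))=f_i(P_i(s))$ for all $i$. By Lemma 1, responses to $A$-events consist of $A$-events, and likewise for $B$. Put $N=3(k+1)$ and
$$h_i^==(a_1b_1)^ia_2^Nb_2^N,\qquad h_i^\uparrow=(a_1b_1)^ib_1b_2^Na_2^N.$$
Then
$$P_2(h_i^\uparrow)=P_2(h_i^=),\qquad P_3(h_i^\uparrow)=P_3(h_{i+1}^=).\tag{4}$$

By $\Phi_k$, the responses to $a_2^N$ form at least three consecutive $A$-events. In a string of $O$, any three consecutive $A$-events include $a_2$. Similarly, the responses to $b_2^N$ include $b_2$. The order of these two events identifies the kind of header. So the output on any extension of $h_i^=$ lies in $\overline{J_=W_=}$, and the output on any extension of $h_i^\uparrow$ lies in $\overline{J_\uparrow W_\uparrow}$.

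Continue either header with $(a_3b_3)^\omega$. The output has infinitely many $A$-events and infinitely many $B$-events. It therefore completes its header and contains two infinite sequences of tiles.

After $h_i^=$, these sequences coincide and form a horizontally compatible row $\rho_i$. By (4), the sequences produced after $h_i^\uparrow$ are $\rho_i$ and $\rho_{i+1}$, so these rows are vertically compatible. Thus $T(l,i)=\rho_i(l)$ is a tiling. ∎

An event whose domain contains $A\cup B$ allows arbitrarily many $A$-events and $B$-events to be interleaved in one response. The safe language can then compare two integers.

**Theorem 5.** If a member of $\mathcal A$ contains two crossing members, then $\mathrm{DE}(\mathcal A)$ is $\Sigma^1_1$-hard for every fixed $k$, even for deterministic components.

*Proof:* Let $C\in\mathcal A$ contain the crossing members $A$ and $B$, and fix $\theta_*\in\Theta$. Extend the previous construction by an $A$-event $a_4$, a $B$-event $b_4$, and events $c',c$ with domain $C$. Add to $I$ the prefixes of
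$$(J_=\cup J_\uparrow)(a_3b_3)^+\,c\,a_1^*.$$
Add to $O$ the prefixes of $h\,w\,c'\,v\,c\,a_1^*$ in the following three cases:

- $h\in J_=$, $w\in W_=$ and $v\in(a_4b_4)^*$;
- $h\in J_\uparrow$, $w\in W_\uparrow$ begins with $\theta_*^A$, and $v\in b_4^*$;
- $h\in J_\uparrow$, $w\in W_\uparrow$ does not begin with $\theta_*^A$, and $v\in(a_4b_4)^*a_4$.

*From a tiling to a solution.* Suppose $\theta_*$ recurs in column $0$ of $T$. Let $n_i\ge0$ be least with $T(0,i+n_i)=\theta_*$. Then $n_i=0$ if $T(0,i)=\theta_*$, and $n_i=n_{i+1}+1$ otherwise.

Add one rule to the previous solution. Suppose $c$ occurs with no earlier $c'$ in the input, after $i$ events $a_1$ and $j$ events $b_1$. Insert $c'v$, where $v$ is the string of the required form with $n_i$ events $a_4$ and $n_j$ events $b_4$. Members of $A$ know $i$, members of $B$ know $j$, and members of both see everything. So every component can compute its projection of this response. Again $O$ is unchanged and $I$ is mapped into $O$.

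*From a solution to a tiling.* Inputs without $c'$ and $c$ produce outputs without them. So the previous argument still gives a tiling with rows $\rho_i$.

Let $s=h(a_3b_3)^{k+1}$ with $h\in\{h_i^=,h_i^\uparrow\}$. For $h=h_i^=$, the output $f_1(s)$ has an $A$-event after a $b_2$, so it contains the first tile $\rho_i(0)^A$. By (4), it also contains that tile for $h=h_i^\uparrow$.

Continue the input with $c\,a_1^N$. The responses to $a_1^N$ form at least three consecutive $A$-events after the first tile. In a string of $O$, this can happen only after $c$. Since $c$ cannot be part of a response to $a_1$, the string $f_1(sc)$ already contains the complete block $c'vc$.

Let $n_i$ be the number of events $a_4$ in this block for $h=h_i^=$. It is also the number of events $b_4$ there. By (4), the block for $h=h_i^\uparrow$ has $n_i$ events $a_4$ and $n_{i+1}$ events $b_4$. Hence
$$\rho_i(0)\ne\theta_*\ \Longrightarrow\ n_i=n_{i+1}+1.$$
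Natural numbers cannot decrease forever, so $\theta_*$ occurs infinitely often in column $0$. ∎

Theorems 4 and 5, with the upper bounds of Section VI-A, complete the proof of Theorem 1. Requiring finite memory does not restore decidability.

**Corollary 1.** For every non-laminar architecture and every fixed $k$, it is undecidable whether there is a solution computed by finite transducers.

*Proof:* Use the construction of Theorem 4. A doubly periodic tiling gives finite-state rules.

Conversely, let $f_2$ be finite-state. It outputs no tile on $a_1^i$, because it later outputs $a_2$, and no $a_2$ follows a tile in $O$. So $\rho_i$ is determined by the state of the transducer after $a_1^i$. The sequence of rows is therefore ultimately periodic, and so is each of its finitely many distinct rows. Far enough from the axes the tiling is doubly periodic, and this part extends to the plane. ∎

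**Corollary 2.** In case 3 of Theorem 1, for every $k$, some solvable instance has no computable solution. Some solvable instance also has no solution whose responses have bounded length.

*Proof:* Existence of a computable solution is an arithmetical property. So is existence of a solution with bounded responses, by the compactness argument in Proposition 5. Neither can coincide with a $\Sigma^1_1$-complete property. ∎

## VII. CONCLUSION

We studied opacity enforcement by non-communicating local edit functions, under private safety and local bounds on consecutive erasures. The pattern of shared events determines whether the problem is decidable. For laminar architectures, alternating hiding and synchronization gives a complete synthesis algorithm and finite-state solutions. Its cost of one exponential per level is necessary already for insertion functions. For all other architectures the problem is undecidable, with a degree that depends on whether some sharing set contains a crossing pair.

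The laminar lower bounds were proved for $k=0$, so the exact complexity for a fixed positive $k$ remains open. It would also be useful to know how much communication between the edit functions restores decidability when sharing sets cross.

## REFERENCES

[1] J. W. Bryans, M. Koutny, L. Mazaré and P. Y. A. Ryan, "Opacity generalised to transition systems," *Int. J. Information Security*, 2008.

[2] A. Saboori and C. N. Hadjicostis, "Notions of security and opacity in discrete event systems," *Proc. CDC*, 2007.

[3] X. Yin, "Opacity in discrete event systems: A perspective and overview," arXiv:2602.22713, 2026.

[4] T. Masopust and X. Yin, "Complexity of detectability, opacity and A-diagnosability for modular discrete event systems," *Automatica*, 2019.

[5] Y.-C. Wu and S. Lafortune, "Synthesis of insertion functions for enforcement of opacity security properties," *Automatica*, 2014.

[6] Y.-C. Wu, V. Raman, B. C. Rawlings, S. Lafortune and S. A. Seshia, "Synthesis of obfuscation policies to ensure privacy and utility," *J. Automated Reasoning*, 2018.

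[7] Y. Ji, X. Yin and S. Lafortune, "Opacity enforcement using nondeterministic publicly known edit functions," *IEEE Trans. Automatic Control*, 2019.

[8] S. Mohajerani, Y. Ji and S. Lafortune, "Compositional and abstraction-based approach for synthesis of edit functions for opacity enforcement," arXiv:1910.00417, 2019.

[9] B. Wu, J. Dai and H. Lin, "Synthesis of insertion functions to enforce decentralized and joint opacity properties of discrete-event systems," arXiv:1802.05728, 2018.

[10] A. Wintenberg, M. Blischke, S. Lafortune and N. Ozay, "A dynamic obfuscation framework for security and utility," *Proc. ICCPS*, 2022.

[11] A. Wintenberg, N. Ozay and S. Lafortune, "Integrating obfuscation and control for privacy," *IEEE Trans. Automatic Control*, 2025.

[12] G. L. Peterson and J. H. Reif, "Multiple-person alternation," *Proc. FOCS*, 1979.

[13] A. Pnueli and R. Rosner, "Distributed reactive systems are hard to synthesize," *Proc. FOCS*, 1990.

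[14] O. Kupferman and M. Y. Vardi, "Synthesizing distributed systems," *Proc. LICS*, 2001.

[15] B. Finkbeiner and S. Schewe, "Uniform distributed synthesis," *Proc. LICS*, 2005.

[16] P. Madhusudan and P. S. Thiagarajan, "Distributed controller synthesis for local specifications," *Proc. ICALP*, 2001.

[17] B. Genest, H. Gimbert, A. Muscholl and I. Walukiewicz, "Asynchronous games over tree architectures," *Proc. ICALP*, 2013.

[18] S. Tripakis, "Undecidable problems of decentralized observation and control on regular languages," *Information Processing Letters*, 2004.

[19] X. Yin, "Decentralized decision-making for finite-state systems over finite alphabets is undecidable," arXiv:2606.18126, 2026.

[20] D. Janin, "On the (high) undecidability of distributed synthesis problems," *Proc. SOFSEM*, 2007.

[21] A. K. Chandra, D. C. Kozen and L. J. Stockmeyer, "Alternation," *J. ACM*, 1981.

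[22] D. Kozen, "Lower bounds for natural proof systems," *Proc. FOCS*, 1977.

[23] R. Berger, "The undecidability of the domino problem," *Memoirs of the AMS*, no. 66, 1966.

[24] D. Harel, "Recurring dominoes: Making the highly undecidable highly understandable," *Annals of Discrete Mathematics*, vol. 24, 1985.

[25] Yu. Gurevich and I. Koryakov, "Remarks on Berger's paper on the domino problem," *Siberian Mathematical Journal*, 1972.
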